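# Sharp Limits of Fixed-Time Consensus by Consensus-Error Feedback under Time-Varying Delays and Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast followers with unknown strict-feedback dynamics can reach a leader when each measures only its own state and its consensus error. The graph is fixed and rooted at the leader. Its links have time-varying delays of at most $\tau$, time-varying weights within a relative distance $\delta\in(0,1/2]$ of known values, and bounded noise. The leader's speed is bounded, the tolerance lies above an explicit floor, and the inputs are unconstrained. Let $R$ bound all initial outputs, including the leader's, and let $P\ge3R$ be the permitted peak error. For large $R$, the least settling time over all causal protocols has one of three orders. It is $\tau$ if the follower graph is acyclic, $\tau(1+\log R/\log\delta^{-1})$ if a source component contains a cycle, and $\tau(1+\log R/\log(\delta^{-1}\log P))$ otherwise. In the second case fixed-time consensus is impossible, however small $\tau$ and $\delta$ are. In the third it is possible, but only with a superpolynomial peak. For cyclic undirected follower graphs, the leading constant as $R\to\infty$ and then $\delta\to0$ is $1$ or $2$, whatever the size of the network.

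**Keywords:** Multi-agent Systems; Fixed-time Consensus; Communication Delay; Distributed Control; Fundamental Limits

## 1. Introduction

Fixed-time stability [2] guarantees a deadline that does not depend on the initial state, and a large literature has carried it over to multi-agent systems [3]. Delshad and Babazadeh [1] propose a fixed-time actor-critic protocol for strict-feedback followers of any order on a directed graph, with unknown nonlinearities and disturbances in every layer. Each follower uses its own state and a single number from the network, the consensus error. However, the links in [1] are ideal, and the authors leave delays and time-varying topologies for future work.

Delay alone need not destroy fixed-time convergence. Input delays are compensated in [4], and [5] handles unknown delays for a single plant with a nilpotent matrix. When the weights are constant, agents can compute the limit of a linear iteration from finitely many iterates [6]. Plain averaging tolerates both delays and varying weights [7], although it guarantees only geometric convergence.

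Several obstructions are also known. Restrictions on finite-time stability of delay equations appear in [8], and gain requirements for prescribed-time regulation in [9]. Neither work concerns the information available in a network. The closest result is due to Függer, Nowak and Schwarz [10], who use indistinguishable executions to prove logarithmic time bounds for all approximate consensus algorithms. Their problem, however, has no leader, and their adversary removes edges. On a fixed rooted graph, their messages would deliver a leader's value in a bounded number of rounds. Ding, Peres, Ranade and Zhai [11] show that multiplicative observation noise limits every controller, but for a single scalar plant.

This paper determines how far the guarantee sought in [1] can be extended by any controller with the same information, when delays and weights vary in time. The leader has bounded speed and an arbitrary initial output, and the tolerance exceeds a floor set by the noise and the leader's motion. The contributions are as follows.

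- The optimal settling time is found on every rooted digraph, up to factors independent of the initial radius, the permitted peak and the weight variation (Theorem 1).
- Fixed-time consensus is shown to be possible exactly when no source component of the follower graph contains a cycle. A cycle elsewhere forces a peak error exponential in a power of the initial radius (Theorem 2).
- Leading constants are found for classes of graphs that include all cyclic undirected follower graphs, in the limit of small weight variation (Theorem 3).
- The impossibility persists under periodic sampling and independent random weights (Proposition 1).

Several tools are borrowed. The local tracker is that of [12], and the extrapolation step comes from [6]. Signalling through a plant goes back to [13]. The link between sector uncertainty and logarithmic quantization is familiar from [14]. The double-logarithmic capacity of fading channels is established in [15], and the use of separate amplitude ranges for different transmitters follows [16]. To my knowledge, the classification and the constants are new.

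## 2. Preliminaries

### 2.1. Fixed-time consensus

Let $y_0$ be the leader's output and $y_1,\dots,y_N$ the followers' outputs. Fix a tolerance $\varepsilon>0$. Logarithms are natural unless a base is shown.

**Definition 1.** For a given protocol, consider all admissible executions with $|y_l(0)|\le R$ for $l=0,\dots,N$, the other initial states being arbitrary. The *settling time* $T(R)$ is the least $T$ such that, in all these executions, $|y_i(t)-y_0(t)|\le\varepsilon$ for all $i$ and $t\ge T$. The *peak* $\Pi(R)$ is the supremum of $|y_i(t)-y_0(t)|$ over these executions, all $i$ and all $t\ge0$. The protocol is *fixed-time* if $\sup_RT(R)<\infty$.

### 2.2. Tracking with unknown dynamics

Consider the system

$$\dot x_j=x_{j+1}+f_j(x_1,\dots,x_j)+d_j(t),\quad 1\le j\le n,\qquad x_{n+1}=u,\quad y=x_1, \tag{1}$$

where the $f_j$ are smooth and the $d_j$ are continuous and bounded.

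**Lemma 1** (cf. [12]). Let $r$ be continuous and piecewise linear, with $r(0)=y(0)$. There is a feedback using only $x(0)$, $x(t)$ and $r(t)$ under which the solution of (1) exists for all $t\ge0$ and satisfies $|y(t)-r(t)|<1$.

**Proof.** See Appendix A.

### 2.3. Topology of the communication graph

Follower $i$ *hears* agent $l$, written $l\to i$, if $a_{il}>0$. Here $a_{il}\ge0$ and $a_{ii}=0$. A follower that hears the leader is *pinned*. Let $\mathcal N_i$ be the set of followers heard by $i$.

**Assumption 1.** Every follower is reachable from the leader.

Put $g_i=\sum_{l=0}^Na_{il}$. The *nominal weights* are $\bar w_{il}=a_{il}/g_i$, and $\omega$ is the smallest positive one.

The *follower graph* is obtained by deleting the leader, and a *component* is one of its strongly connected components. A component is *cyclic* if it has at least two members. It is a *source* if no member hears a follower outside it. An *entry* is a member that hears an agent outside the component, possibly the leader. Every follower is reachable from a source component.

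**Definition 2.** The graph has *type I* if no component is cyclic, *type III* if some source component is cyclic, and *type II* otherwise.

Every undirected follower graph with at least one edge has type III.

**Definition 3.** The *loop length* $\chi(\mathcal C)$ of a cyclic source component is defined in the following cases.

- If all members are pinned, $\chi(\mathcal C)=1$.
- If all edges of $\mathcal C$ are bidirectional and some member is not pinned, $\chi(\mathcal C)=2$.
- If $j$ is the only pinned member, $\chi(\mathcal C)=1+\max_{l\in\mathcal N_j}\operatorname{dist}(j,l)$.

Here $\operatorname{dist}(j,l)$ is the length of a shortest directed path from $j$ to $l$. The last two cases agree where they overlap.

## 3. Problem Formulation

As in [1], follower $i$ is a system of the form (1), with state $x_i$, input $u_i$, output $y_i$, and its own unknown nonlinearities and disturbances.

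**Assumption 2.** The leader's output is any Lipschitz function with $|\dot y_0|\le V$, where $V\ge0$ is known.

**Assumption 3.** Follower $i$ measures $x_i(t)$ and

$$m_i(t)=\sum_{l=0}^Nw_{il}(t)\,y_l\big(t-\tau_{il}(t)\big)+\nu_i(t).$$

The weights, delays and noise are unknown measurable functions with

$$\sum_lw_{il}=1,\qquad |w_{il}-\bar w_{il}|\le\delta\bar w_{il},\qquad 0\le\tau_{il}\le\tau,\qquad|\nu_i|\le1,$$

where $\tau>0$ and $0<\delta\le1/2$. Outputs at negative times are read as zero.

The noise bound fixes the unit of length. On ideal links, $g_i(y_i-m_i)$ is the consensus error of [1]. A single fluctuating sum is also what agents obtain when they use superposition on a fading wireless channel [17].

A *protocol* is any family of deterministic causal control laws based on these measurements. Thus, for a given plant, disturbance and initial state, $x_i(t)$ is determined by $m_i$ on $[0,t)$. The laws may differ between followers and have unlimited memory. They may use a common clock, the nominal graph and all the stated bounds. Put

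$$\mu=2+2V\tau,\qquad\gamma=(\omega/2)^N,\qquad B=2\mu N/\gamma .$$

**Assumption 4.** The tolerance satisfies $\varepsilon\ge2B+2\mu$.

This floor is not optimized, and only the upper bounds need it. The objective is to determine

$$T^*(R,P)=\inf\{T(R):\text{protocols with }\Pi(R)\le P\},\qquad P\ge3R .$$

Protocols in this infimum may depend on $R$ and $P$. Unless stated otherwise, constants depend only on the nominal weights, $V\tau$ and $\varepsilon$.

## 4. Distributed Control Design

Fix $h\in(\tau,2\tau]$, and call $[kh,(k+1)h]$ round $k$. At the start of round $k$, follower $i$ chooses a set-point $q_i(k)$. Its reference moves linearly to $q_i(k)$ in time $h-\tau$ and then stays there. The output follows this reference by Lemma 1. At the end of the round the follower records $s_i(k)=m_i((k+1)h)$.

Put $q_0(k)=y_0(kh)$. Every delayed output in $s_i(k)$ dates from the last $\tau$ time units of the round. Hence, for some admissible weights $w_{il}[k]$,

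$$s_i(k)=\sum_{l=0}^Nw_{il}[k]\,q_l(k)+\eta_i(k),\qquad|\eta_i(k)|\le\mu,\qquad|q_0(k+1)-q_0(k)|\le\mu. \tag{2}$$

Let $E(k)=\max_i|q_i(k)-q_0(k)|$, and put $E(-1)=2R$. During round $k$,

$$|y_i-y_0|\le\max\{E(k-1),E(k)\}+2\mu. \tag{3}$$

It therefore suffices to design the set-points and count rounds. No estimate below depends on $h$, so $h$ can be taken arbitrarily close to $\tau$.

### 4.1. Step 1: averaging

To *average* is to set $q_i(k+1)=s_i(k)$.

**Lemma 2.** If all followers average from round $k$ on, then

$$E(k+j)\le(1-\gamma)^{\lfloor j/N\rfloor}E(k)+B. \tag{4}$$

They settle within $O(\log(2+E(k)))$ further rounds. On a graph of type I they settle within $N+1$ further rounds.

**Proof.** By (2), the error vector $\tilde q=(q_i-q_0)_{i=1}^N$ satisfies

$$\|\tilde q(k+1)-W_k\tilde q(k)\|_\infty\le2\mu,\qquad W_k=(w_{il}[k])_{i,l\ge1}.$$

Each $W_k$ is substochastic. Each follower is joined to the leader by a path of at most $N$ edges, all of weight at least $\omega/2$. So any product of $N$ such matrices has norm at most $1-\gamma$, and summing the perturbations gives (4). For type I these products vanish. The settling claims follow from (3) and Assumption 4. ∎

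### 4.2. Step 2: extrapolation

**Lemma 3.** On every graph there is a protocol with $T(R)=O(\tau(1+\log R/\log\delta^{-1}))$ and $\Pi(R)\le2R+O(1)$, for $R\ge1$.

**Proof.** Let $\bar W=(\bar w_{il})_{i,l\ge1}$. Since $\|\bar W^N\|_\infty<1$, we may write

$$\frac{\det(zI-\bar W)}{\det(I-\bar W)}=\sum_{j=0}^N\pi_jz^j,\qquad A=\sum_j|\pi_j| .$$

Then $\sum_j\pi_j=1$, and $\sum_j\pi_j\bar W^j=0$ by the Cayley–Hamilton theorem. Since $\|W_k-\bar W\|_\infty\le\delta$, averaging gives

$$\|\tilde q(k+j)-\bar W^j\tilde q(k)\|_\infty\le j(\delta E(k)+2\mu).$$

Let each follower replace $q_i(k+N)$ by $\sum_j\pi_jq_i(k+j)$. Allowing for the leader's motion, the new error is at most $AN(\delta E(k)+3\mu)$.

Precede this operation by enough averaging rounds to make the factor in (4) at most $1/(AN)$. The result is an epoch of constant length that takes an error $E$ to at most $\delta E+AN(B+3\mu)$.

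Start from $q_i(0)=y_i(0)$ and run $\lceil\log(2R)/\log\delta^{-1}\rceil$ epochs. The error is then $O(1)$, and Lemma 2 finishes. Throughout, $E\le2R+O(1)$. ∎

### 4.3. Step 3: signalling through the outputs

Put $\Lambda=10/\omega$, and let each follower $l$ hold a *base point* $\beta_l$. The follower is *silent* if its set-point is $\beta_l$. It *sends* the integer $\xi$ if its set-point is $\beta_l+\Lambda^\xi$.

**Lemma 4.** Suppose that in some round $|\beta_l-q_0|\le H$ for all $l$, where $H\ge\mu$. Suppose each member of $\mathcal N_i$ is silent or sends an integer $\xi$ with $\Lambda^\xi\ge12H/\omega$, and at least one sends. Then $i$ can determine the largest of these integers without knowing $H$.

**Proof.** Let $\xi$ be the largest. By (2), $s_i-\beta_i$ is within $3H\le\omega\Lambda^\xi/4$ of a number in $[\omega\Lambda^\xi/2,\Lambda^\xi]$. It therefore lies in $[\omega\Lambda^\xi/4,\,2\Lambda^\xi]$. These intervals are disjoint for different $\xi$. ∎

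A short *preparation* makes room for the signals. The followers start from $q_i(0)=y_i(0)$, average for $k_0$ rounds, and put $\beta_i=q_i(k_0)$. Here

$$k_0=\begin{cases}\lceil\log R/(\log\log R)^2\rceil,&P\le R^2,\\ 1,&P>R^2,\end{cases}\qquad H=2R(1-\gamma)^{\lfloor k_0/N\rfloor}+\sqrt R .$$

For large $R$, (2) and (4) give $|\beta_i-q_0|\le H$ during the next $R^{1/3}$ rounds. This is longer than any procedure below. Put

$$\xi_0=\lceil\log_\Lambda(12H/\omega)\rceil,\qquad M=\Big\lfloor\frac1N\log_\Lambda\frac{\omega P}{48H}\Big\rfloor .$$

Each integer $\xi\in[\xi_0,\xi_0+NM)$ is allowed in Lemma 4 and has $\Lambda^\xi\le P/4$. Sending it keeps the tracking error below $P$ for large $R$.

If $P>R^2$, then $M$ is at least a constant multiple of $\log P$. Otherwise $H=o(R)$, and $M$ is at least a constant multiple of $k_0$. In both cases, uniformly in $P$ and $\delta$,

$$\log M\ge(1-o(1))\log\log P\qquad(R\to\infty). \tag{5}$$

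**Lemma 5.** Choose a *root* in each source component. Suppose that after the preparation each root holds an integer of modulus at most $2R$. For large $R$, every follower can learn the integer of some root in $\ell+N$ rounds, with tracking errors below $P$, where

$$\ell=\lceil\log(4R+1)/\log M\rceil .$$

**Proof.** Order the followers so that each non-root hears an earlier one, and give them the ranks $N-1,\dots,0$ in that order. The *parent* of a non-root $i$ is the member of $\mathcal N_i$ of highest rank. Its rank exceeds that of $i$, so following parents leads to a root in fewer than $N$ steps.

Each root encodes its integer by $\ell$ digits in base $M$ and transmits one digit per round. Each non-root repeats its parent's digits one round later. A follower of rank $\varrho$ transmits the digit $\sigma$ by sending $\xi_0+\varrho M+\sigma$, and is otherwise silent.

Whenever a parent transmits, its integer is the largest that its child hears. The child decodes it by Lemma 4. ∎

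### 4.4. Step 4: locating the leader from inside a cycle

A source component with one member hears only the leader. A cyclic source component must instead refine an estimate repeatedly. Put $C_1=(5/\omega)^{N+1}$.

**Lemma 6.** Let $\mathcal C$ be a cyclic source component with loop length $\chi$. Fix $\delta<1/C_1$ and let $P=3R$. After the preparation, a member of $\mathcal C$ can determine the leader's output to within $O(1/\delta)$, with tracking errors below $P$. The number of rounds is known in advance and is at most

$$(\chi+o(1))\frac{\log R}{\log(1/(C_1\delta))}\qquad(R\to\infty).$$

**Proof.** See Appendix B.

## 5. Fixed-time Consensus Analysis

The lower bounds use a stationary leader $y_0\equiv\theta\in[-R,R]$, with $R>\varepsilon$. The plants, disturbances and follower initial states are fixed, with $y_i(0)=0$. Under the constant delay $\tau$, no follower's output on $[0,\tau]$ depends on $\theta$. Hence

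$$T(R)\ge\tau. \tag{6}$$

The other bounds use periodic sampling, that is, $\tau_{il}(t)=t-k\tau$ on $[k\tau,(k+1)\tau)$. The weights and noise are constant on each such interval, so $m_i$ has a constant value $o_i(k)$ there. The only property of the protocol that is used is

$$y_i(k\tau)=F_{ik}\big(o_i(0),\dots,o_i(k-1)\big) \tag{7}$$

for some functions $F_{ik}$. These are extended arbitrarily to all real arguments.

**Lemma 7.** Suppose a cyclic component has $N_e$ entries. Every protocol with $\Pi(R)\le P$ satisfies

$$T(R)\ge\tau\Big(\frac{\log(R/\varepsilon)}{N_e\log Q}-1\Big),\qquad Q=3+\frac{2\log(2P)}{\delta\omega}.$$

**Proof.** See Appendix C.

**Lemma 8.** Let $\mathcal C$ be a cyclic source component and $\chi\ge1$ an integer. Suppose $\varphi:\mathcal C\to\{0,\dots,N\}$ satisfies the following conditions.

- (a) $\varphi(i)\le\varphi(l)+1$ for every edge $l\to i$ in $\mathcal C$.
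- (b) Every pinned $j\in\mathcal C$ hears some $l(j)\in\mathcal C$ with $\varphi(l(j))\ge\varphi(j)+\chi-1$.

Then every protocol, whatever its peak and even without noise, satisfies

$$T(R)\ge\tau\Big(\frac{\chi\log(R/\varepsilon)}{\log\big(2(N\chi+1)/(\delta\omega)\big)}-\chi-N\Big).$$

**Proof.** See Appendix D.

**Theorem 1.** Under Assumptions 1–4 there are $c,C,R_0>0$, depending only on the nominal weights, $V\tau$ and $\varepsilon$, with the following property. For all $R\ge R_0$, $P\ge3R$ and $\delta\in(0,1/2]$,

$$c\,\tau L\le T^*(R,P)\le C\,\tau L,\qquad
L=\begin{cases}
1,&\text{type I},\\[2pt]
1+\dfrac{\log R}{\log\delta^{-1}+\log\log P},&\text{type II},\\[10pt]
1+\dfrac{\log R}{\log\delta^{-1}},&\text{type III}.
\end{cases}$$

**Proof.** For type I, use (6) and Lemma 2 with $q_i(0)=y_i(0)$.

For type III, Lemma 3 gives the upper bound. Lemma 8 applies with $\chi=1$ and $\varphi\equiv0$, and together with (6) it gives the lower bound.

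For type II, the lower bound follows from (6) and Lemma 7, because $\log Q=O(\log\delta^{-1}+\log\log P)$.

For the upper bound in type II, note that each root hears only the leader. After the preparation, its base point is therefore within $2\mu$ of $q_0$. It rounds this point to an integer, which is distributed by Lemma 5. Each follower then takes the integer it has learned as its set-point. At that time $E=O(1+\ell)$, and the followers average. The total number of rounds is

$$k_0+\ell+O(\log(2+\ell)). \tag{8}$$

By (5), this is $O(1+\log R/\log\log P)$. The better of this protocol and that of Lemma 3 takes $O(L)$ rounds. ∎

**Theorem 2.** Under Assumptions 1–4, a fixed-time protocol exists if and only if the graph has type I or II.

For type I, one such protocol has $\Pi(R)\le2R+O(1)$. For type II, one has $\Pi(R)\le e^{O(R)}$, and every protocol with $\sup_RT(R)\le T$ has

$$\Pi(R)\ge\exp\big(\delta R^{\,c\tau/T}\big)\qquad\text{for all large }R.$$

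**Proof.** Lemma 8 excludes type III. For type I, averaging does not use $R$ and has the stated peak.

Consider type II, and suppose $\Pi(R)$ is finite. Theorem 1 with $P=\max\{3R,\Pi(R)\}$ gives $\log P\ge\delta R^{c\tau/T}$. For large $R$ this forces $P=\Pi(R)$.

It remains to give a protocol for type II that does not use $R$. Take all base points equal to zero. In round $0$ all followers are silent, and each root rounds its sample to an integer $z$. In rounds $1,\dots,N$ the followers transmit one at a time, in the order used in Lemma 5. A follower holding $z$ sends

$$\xi=\xi_1+2|z|+\mathbf 1_{z<0},\qquad\xi_1=\lceil\log_\Lambda(12(N+2)\mu/\omega)\rceil .$$

During these rounds $|q_0|\le H:=|z|+(N+2)\mu$, and

$$\Lambda^\xi\ge\Lambda^{\xi_1}(1+|z|)\ge12H/\omega .$$

By Lemma 4, each non-root learns a root's integer before its own turn. All followers then move to their integers, so that $E=O(1)$, and average. This takes $O(1)$ rounds and has peak $e^{O(R)}$. ∎

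**Theorem 3.** Let Assumptions 1–4 hold, and fix $\delta$.

(i) Suppose the graph has type II and some cyclic component has exactly one entry. If $P\ge3R$ is bounded by a power of $R$, then

$$T^*(R,P)=(1+o(1))\frac{\tau\log R}{\log\log R}\qquad(R\to\infty).$$

(ii) Suppose the graph has type III and Definition 3 applies to every cyclic source component. Let $\chi$ be the largest loop length. If $\delta<1/C_1$, then for any choice of $P=P(R)\ge3R$,

$$\frac{\chi\tau}{\log(C_1/\delta)}\le\liminf_{R\to\infty}\frac{T^*(R,P)}{\log R}\le\limsup_{R\to\infty}\frac{T^*(R,P)}{\log R}\le\frac{\chi\tau}{\log(1/(C_1\delta))}.$$

The ratio of the outer bounds tends to $1$ as $\delta\to0$.

**Proof.** Part (i) follows from Lemma 7 with $N_e=1$, and from (5) and (8) with $h\downarrow\tau$.

For the lower bound in (ii), apply Lemma 8 to a component of loop length $\chi$. In the three cases of Definition 3, take respectively

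$$\varphi\equiv0,\qquad\varphi(i)=N-\operatorname{dist}(i,\mathcal U),\qquad\varphi(i)=\operatorname{dist}(j,i),$$

where $\mathcal U$ is the set of unpinned members. Condition (a) is the triangle inequality. For (b), take respectively any in-neighbour in the component, a neighbour closer to $\mathcal U$, and a member of $\mathcal N_j$ farthest from $j$. Finally, $\chi\le N$ gives $2(N\chi+1)/\omega\le C_1$.

For the upper bound it suffices to take $P=3R$. After the preparation, run Lemma 6 in all cyclic source components at once, with the other followers silent. The components do not interfere, since each hears only itself and the leader. The remaining source components read the leader directly.

Every source component now has a member that knows $q_0$ to within $O(\log R)$, with constants depending on $\delta$. Take these members as roots, apply Lemma 5, and average. The preparation and these last two stages take $o(\log R)$ rounds. Let $h\downarrow\tau$. ∎

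The weights in Lemma 8 depend on the protocol. The next result shows that the impossibility does not rely on this.

**Proposition 1.** Let $\mathcal C$ be a cyclic source component, let $\theta$ be uniform on $[-R,R]$, and put $\vartheta=\delta\omega/2$. Assume periodic sampling and no noise. There is a distribution of admissible weights, independent of $\theta$, $R$ and the protocol, such that when it is drawn independently in each period, every protocol satisfies

$$\Pr\big(|y_i(k\tau)-\theta|\le\varepsilon\big)\le\sqrt{\varepsilon/R}\,\big(9N/\sqrt\vartheta\big)^k,\qquad i\in\mathcal C,\ k\ge0 .$$

**Proof.** See Appendix E.

## 6. Case Studies

**Example 1.** The chain $0\to1\to2\to3$ has type I, so averaging is fixed-time.

Adding the edge $3\to2$ gives type II with one entry. With a polynomial peak, the optimal time is then asymptotic to $\tau\log R/\log\log R$.

Adding $2\to1$ instead gives type III, and no fixed-time protocol exists at any peak. One additional link can thus destroy the fixed-time property for every controller.

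**Example 2.** Take an undirected path of $N\ge2$ followers with unit gains, pinned at one end. The matrix $\bar W$ has spectral radius $\cos(\pi/2N)$, with eigenvector $(\sin(i\pi/2N))_i$. Nominal averaging therefore needs about $(8N^2/\pi^2)\log R$ rounds when $N$ and $R$ are large.

By Theorem 3, the optimal time is asymptotic to $2\tau\log R/\log\delta^{-1}$ for every $N$, as $R\to\infty$ and then $\delta\to0$.

**Example 3.** A directed ring of $N\ge2$ followers with one pinned member has $\chi=N$. Making its edges bidirectional gives $\chi=2$. Pinning every member gives $\chi=1$.

## 7. Conclusion

Under time-varying delays and weights, the position of the cycles in the follower graph decides what consensus-error feedback can achieve. Acyclic graphs retain fixed-time consensus. Downstream cycles retain it only with a superpolynomial peak. A cycle in a source component rules it out, so the guarantee sought in [1] has no extension to this link model on all rooted graphs.

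The hypotheses matter. If $\delta=0$, one epoch of Lemma 3 followed by averaging is fixed-time on every rooted graph. If followers can read their neighbours separately, they can use a spanning tree, which has type I. The logarithmic lower bounds use sampling delays and do not cover constant delays. The leading constants outside the classes of Theorem 3 remain open.

## Appendix

### Appendix A: Proof of Lemma 1

Put $\alpha_0=r$. For $j=1,\dots,n$, define

$$\rho_j=1+|x_j(0)-\alpha_{j-1}(0)|,\qquad z_j=\frac{x_j-\alpha_{j-1}}{\rho_j},\qquad\alpha_j=-\frac{z_j}{1-z_j^2},$$

and apply $u=\alpha_n$. Then $\rho_1=1$ and $|z_j(0)|<1$.

Suppose the maximal solution in the region $\max_j|z_j|<1$ lives on a bounded interval. Almost everywhere on it,

$$\rho_j\dot z_j=\alpha_j+\rho_{j+1}z_{j+1}+f_j+d_j-\dot\alpha_{j-1},$$

where the second term is absent for $j=n$.

Assume that $\alpha_0,\dots,\alpha_{j-1}$ and $\dot\alpha_{j-1}$ are bounded, as holds for $j=1$. Then $x_1,\dots,x_j$ are bounded, and so is every term on the right except $\alpha_j$. Since $z_j\alpha_j\to-\infty$ as $|z_j|\to1$, the variable $z_j$ stays away from $\pm1$. Hence $\alpha_j$, $\dot z_j$ and $\dot\alpha_j$ are bounded.

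By induction the solution stays in a compact subset of the region, which contradicts maximality. ∎

### Appendix B: Proof of Lemma 6

*Some member is not pinned.* Fix a pinned member $j$. In both relevant cases of Definition 3, every member of $\mathcal N_j$ is within distance $\chi-1$ of $j$. The members within that distance keep a common estimate $\hat y$ and a bound $G\ge|\hat y-q_0|$. Initially $\hat y=0$ and $G=2R$. While $\delta G\ge2\mu/\omega+2N\mu$, they repeat the following cycle of $\chi$ rounds.

In the first round, the members of $\mathcal N_j$ use the set-point $\hat y$, and the others are silent. By (2),

$$s_j=\hat y+w_{j0}(q_0-\hat y)+\eta_j .$$

So $\hat y+(s_j-\hat y)/\bar w_{j0}$ is within $\delta G+\mu/\omega$ of $q_0$. Follower $j$ rounds this number to the nearest point $\hat y+\sigma\delta G$ with $\sigma\in\mathbb Z$. From now until the next cycle begins, that point is within

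$$\delta G+\mu/\omega+\delta G/2+N\mu\le2\delta G$$

of $q_0$. In particular, $|\sigma|\le2/\delta$.

In the $p$-th of the other $\chi-1$ rounds, the members at distance $p-1$ from $j$ send $\xi_0+\lceil2/\delta\rceil+\sigma$, and the rest are silent. This integer lies in the permitted range for large $R$, because $M\to\infty$. By Lemma 4, the members at distance $p$ learn $\sigma$.

The estimate becomes $\hat y+\sigma\delta G$, and $G$ becomes $2\delta G$. The process stops with $G=O(1/\delta)$ after at most $1+\log(2R)/\log(1/(2\delta))$ cycles. Since $G\le2R$ throughout, the peak constraint holds.

*All members are pinned.* Put $K=5/\omega$. Each member $i$ keeps an estimate $\hat y_i$ within a common bound $G$ of $q_0$. Initially $\hat y_i=\beta_i$ and $G=H=o(R)$. While $\delta K^NG\ge3\mu$, member $i$ uses the set-point

$$q_i=K^iG\,\big\lfloor\hat y_i/(K^iG)\big\rfloor .$$

Then $|q_i-q_0|\le2K^NG=o(R)$. Both the actual and the nominal weights sum to one, so

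$$\Big|s_i-\sum_{l=0}^N\bar w_{il}q_l\Big|\le2\delta K^NG+\mu. \tag{9}$$

Member $i$ selects numbers $q_0'$ and $\hat y_l'$, $l\in\mathcal N_i$, with $|q_0'-\hat y_i|\le G$ and $|\hat y_l'-q_0'|\le G$, such that $q_0'$ and the resulting set-points $q_l'$ satisfy (9). The true values are one possible selection.

For any selection, $|q_0-q_0'|\le2G$ and $|\hat y_l-\hat y_l'|\le4G<K^lG$. Hence $q_l-q_l'\in\{0,\pm K^lG\}$. Also, since $K^{N+1}\delta<1$,

$$\Big|\sum_{l=0}^N\bar w_{il}(q_l-q_l')\Big|\le4\delta K^NG+2\mu<G. \tag{10}$$

Suppose $q_l\ne q_l'$ for some $l\in\mathcal N_i$, and take the largest such $l$. The left side of (10) is then at least $\omega K^lG-2K^{l-1}G\ge3G$, a contradiction. So only the leader's term remains in (10).

In the next round, $q_0'$ is therefore within

$$(4\delta K^NG+2\mu)/\omega+\mu\le C_1\delta G$$

of $q_0$. It becomes the new $\hat y_i$, and $G$ becomes $C_1\delta G$. The process stops with $G=O(1/\delta)$ after at most $1+\log R/\log(1/(C_1\delta))$ rounds. ∎

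### Appendix C: Proof of Lemma 7

Let $\mathcal C$ be the component. Each entry $i$ hears some $l(i)\in\mathcal C$. For $|\kappa-1|\le\delta\omega$, the weights

$$w_{il}=\kappa\bar w_{il}\quad(l\ne l(i)),\qquad w_{i,l(i)}=1-\kappa(1-\bar w_{i,l(i)}) \tag{11}$$

are admissible. They give

$$o_i(k)=p+\kappa D+\nu_i,\qquad p=y_{l(i)}(k\tau),\qquad D=\sum_{l=0}^N\bar w_{il}\big(y_l(k\tau)-p\big). \tag{12}$$

The peak bound implies $|D|\le2P$.

If $|D|\le1$, take $\kappa=1$ and $\nu_i=-D$. Otherwise take $\nu_i=0$, and choose $\kappa\in(1-\delta\omega,1]$ so that $|\kappa D|$ is a nonnegative integer power of $(1-\delta\omega)^{-1}$. Then the *symbol* $o_i(k)-p$ lies in a fixed set of at most $Q$ numbers. All other followers receive nominal weights and no noise. This defines one admissible execution for each $\theta$.

Members that are not entries hear only members of $\mathcal C$. By (7) and induction, the outputs of $\mathcal C$ at time $k\tau$ are therefore determined by the $N_ek$ earlier symbols. A given member's output at that time takes at most $Q^{N_ek}$ values as $\theta$ varies.

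For $k=\lceil T(R)/\tau\rceil$, the intervals of radius $\varepsilon$ about these values must cover $[-R,R]$. Hence $Q^{N_ek}\ge R/\varepsilon$. ∎

### Appendix D: Proof of Lemma 8

Put $t_i(\lambda)=\chi\lambda+\varphi(i)-N$ for $i\in\mathcal C$ and integers $\lambda\ge0$. Note that $t_i(0)\le0$. For a pinned member $j$, say that sample $k\ge0$ has *level* $\lambda\ge1$ if

$$t_j(\lambda-1)\le k<t_j(\lambda).$$

There are at most $N\chi$ samples of each level.

*A virtual execution.* Given numbers $\theta_1,\theta_2,\dots$, run (7) on $\mathcal C$ with nominal weights and no noise. In each sample of level $\lambda$, use $\theta_\lambda$ in place of the leader's output. This is well defined because $\mathcal C$ is a source component.

If $k\le t_i(\lambda)$, then $y_i(k\tau)$ depends only on $\theta_1,\dots,\theta_\lambda$. The proof is by induction on $k$, the case $k=0$ being trivial. The output $y_i(k\tau)$ is determined by the samples $o_i(k')$ with $k'\le k-1$. If $i$ is pinned, these have level at most $\lambda$. They also involve the outputs $y_l(k'\tau)$ for $l\in\mathcal N_i$. By (a), $k'\le t_i(\lambda)-1\le t_l(\lambda)$, so the induction hypothesis applies to them.

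To sample $k$ of a pinned member $j$, attach the point $p=y_{l(j)}(k\tau)$. If the sample has level $\lambda$, then (b) gives

$$k\le t_j(\lambda)-1\le t_{l(j)}(\lambda-1).$$

So the points of level $\lambda$ are determined before $\theta_\lambda$ is chosen.

*Nested intervals.* Let $J_0=[-R,R]$. Given $J_{\lambda-1}$, divide it into $N\chi+1$ parts of equal length $\Delta$. Some part has no point of level $\lambda$ in its interior. Let $\theta_\lambda$ be its midpoint, and put

$$J_\lambda=[\theta_\lambda-\delta\omega\Delta/4,\ \theta_\lambda+\delta\omega\Delta/4]\subset J_{\lambda-1}.$$

Every $\theta\in J_\lambda$ is at distance at least $\Delta/4$ from each point $p$ of level $\lambda$. For the corresponding sample, the number

$$\zeta=\bar w_{j0}\frac{\theta_\lambda-\theta}{\theta-p}$$

therefore satisfies $|\zeta|\le\delta\omega$. Adding $\zeta$ to $\bar w_{j0}$ and subtracting it from $\bar w_{j,l(j)}$ gives admissible weights. With the real leader at $\theta$, they reproduce the virtual sample, because

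$$\bar w_{j0}\theta+\zeta(\theta-p)=\bar w_{j0}\theta_\lambda .$$

*Conclusion.* All samples of pinned members with $k<\chi\lambda-N$ have level at most $\lambda$. Since the intervals are nested, induction on $k$ gives, for each $\theta\in J_\lambda$, an admissible execution whose outputs on $\mathcal C$ equal the virtual ones for $k\le\chi\lambda-N$.

If $|J_\lambda|>2\varepsilon$, no output is within $\varepsilon$ of both endpoints of $J_\lambda$. Hence $T(R)\ge(\chi\lambda-N)\tau$. Since

$$|J_\lambda|=2R\Big(\frac{\delta\omega}{2(N\chi+1)}\Big)^\lambda,$$

the largest such $\lambda$ gives the claim. ∎

### Appendix E: Proof of Proposition 1

For each pinned $j\in\mathcal C$ and each period, use (11) with $\kappa=e^{\sigma_j}$, where the $\sigma_j$ are independent and uniform on $[-\vartheta,\vartheta]$. This is admissible because $|e^{\sigma_j}-1|\le2\vartheta$. All other weights are nominal. By (12),

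$$O_j:=o_j(k)-p=e^{\sigma_j}\bar w_{j0}(\theta-c_j),$$

where $p$ and $c_j$ are determined by the earlier samples in $\mathcal C$.

Given those samples and $\theta\ne c_j$, the variable $O_j$ has density $1/(2\vartheta|O_j|)$ on its range. As a function of $\theta$, this likelihood is constant on an interval and zero elsewhere. So, given the samples of the first $k$ periods, $\theta$ is uniform on an interval $I_k$, with $I_0=[-R,R]$.

Put

$$\Delta=\tfrac12\min_j|\theta-c_j|\,(\vartheta-|\sigma_j|).$$

Since $|\log(1+x)|\le2|x|$ for $|x|\le1/2$, every point of $I_k$ within $\Delta$ of $\theta$ is compatible with the new samples. Thus $|I_{k+1}|\ge\min\{\Delta,|I_k|\}$.

Conditionally on the earlier samples, $\theta$ and $\sigma_j$ are independent, and

$$\mathbb E|\theta-c_j|^{-1/2}\le2\sqrt2\,|I_k|^{-1/2},\qquad\mathbb E(\vartheta-|\sigma_j|)^{-1/2}=2\vartheta^{-1/2}.$$

The conditional expectation of $|I_{k+1}|^{-1/2}$ is therefore at most

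$$(1+8N\vartheta^{-1/2})\,|I_k|^{-1/2}\le9N\vartheta^{-1/2}|I_k|^{-1/2}.$$

By (7), the probability in question is at most

$$\mathbb E\min\{1,2\varepsilon/|I_k|\}\le\mathbb E\,(2\varepsilon/|I_k|)^{1/2}\le\sqrt{\varepsilon/R}\,(9N/\sqrt\vartheta)^k .\qquad∎$$
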